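# Crowdsourcing with Few Worker Classes: Sharp Cost Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary labelling on a crowdsourcing platform with several priced worker classes, subject to an error threshold $\alpha$. Existing algorithms commit to one or two classes, a choice justified by letting $\alpha\downarrow0$ on a fixed platform. We determine what such a commitment costs on the worst platform. For symmetric confusion matrices, one class loses at most a factor 2. More generally, $r$ classes lose a factor $2^r/(2^r-1)$, up to a constant-factor change in $\alpha$. Both factors are tight. For asymmetric confusion matrices, the worst-case loss of two classes tends to exactly $11/4$ as $\alpha\downarrow0$. The number of classes needed to come within $1+\epsilon$ of the optimal cost is logarithmic in $1/\epsilon$ in the symmetric case, and polynomial in the asymmetric case.

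## I. Introduction

A requester who wants a dataset labelled can usually choose among several classes of workers, from cheap novices to expensive experts. Didwania, Nair and Hemachandra [1] describe each class by a price and a confusion matrix [2]. They seek the cheapest way to label every item with error probability at most $\alpha$. Their algorithms and heuristics all estimate the confusion matrices, select one class, and obtain the final labels from that class alone.

Two considerations bear on this design. Firstly, it has classical support. If the platform is fixed and $\alpha\downarrow0$, then one class per true label is asymptotically optimal [3], [4]. For symmetric confusion matrices, the same class serves both labels.

Secondly, in that limit the requester buys infinitely many predictions per item, whereas in practice she may buy only a few. (The case study in [1] has $\alpha=0.05$ and accuracies of up to $0.94$.) If one expert opinion falls just short of the required confidence, it may be cheaper to ask some novices than a second expert.

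In this paper, we compare the best policy that uses $r$ classes with the best unrestricted policy, uniformly over all platforms. For $r=1$, this shows how far the algorithms of [1] can be improved by better estimators, selection rules and stopping rules. Our contributions are the following.

**1.** For symmetric confusion matrices, the best single class costs at most twice the optimum, for every $\alpha$. The factor 2 is tight (see Section III).

**2.** With $r$ symmetric classes, the tight factor is $2^r/(2^r-1)$, when a constant-factor change in $\alpha$ is allowed. The proof reduces sequential labelling to a knapsack problem and then finds the exact price of sparsity for that problem (see Section III).

**3.** For asymmetric confusion matrices, the worst-case factor is $\Theta(\log(1/\alpha))$ for one class. For two classes it tends to $11/4$ (see Section IV-A).

**4.** On every platform, $O(\epsilon^{-5})$ classes come within $1+\epsilon$ of the optimum. Some asymmetric platforms need $\Omega(\epsilon^{-1/4})$ classes (see Section IV-B).

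**Related Literature**

Sequential choice among experiments goes back to Chernoff [3]. In crowdsourcing, [5] studies the choice among priced crowds for a single task, and [6] characterizes the Bayes-optimal policy by dynamic programming.

The closest work is that of Li et al. [4], who use the same observation model with known accuracies, a posterior stopping threshold and a delay penalty. They prove that two sources are asymptotically optimal on each fixed instance. They also show that an exactly optimal policy may need every source, and that one source can be arbitrarily worse than two. Our results show that the optimality of two sources is not uniform over instances, give the exact worst-case loss, and bound the number of sources that does suffice uniformly.

For the knapsack problem, the factor 2 for one item type is folklore. Exchanging subsets with nearby sums is the device of Eisenbrand and Shmonin [7]. Kuhlmann, Oertel and Weismantel [8] use it to approximate one integer equation with $r$ generators. Their error is at most $2^{-(r-1)}$ times the smallest generator, and they show that $2^{-r}$ is false in their setting. Our covering problem has separate prices and weights, and an amortized argument gives the exact constant for every $r$.

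The potential $\Phi$ below, and the production of an experiment from a Brownian path, are from Morris and Strack [9]. Li and Liu [10] reproduce one source from another, with a remainder that depends on the sources. Rounding a policy to a finite controller is standard for partially observed decision processes [11].

*Remark 1:* Our benchmarks are defined for known confusion matrices, which only strengthens the lower bounds. Lemma II.1 shows that an unsupervised requester with many items can attain them.

## II. Model and Preliminaries

Logarithms are natural unless marked otherwise. Throughout, $\alpha\in(0,1/2)$ and $L:=\log(1/\alpha)$. We write $P_i$ and $E_i$ for probability and expectation when the true label is $i\in\{0,1\}$.

### A. Problem formulation

A *platform* has $M$ worker classes. A prediction from class $k$ costs $p_k>0$, and is correct with probability $c_k(i)\in(1/2,1)$ when the true label is $i$. Predictions are independent given the label. The platform is *symmetric* if $c_k(0)=c_k(1)$ for all $k$.

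A *policy* buys predictions on one item sequentially, possibly at random. It stops at a time $\tau$, having paid $C$, and outputs a label $\hat\ell$. We consider only policies of finite expected cost. A policy is *$\alpha$-accurate* if $P_i(\hat\ell\ne i)\le\alpha$ for both $i$.

### B. Cost benchmarks

As in the definition of the optimal class in [1], we take the worst case over the label prior. Let
$$V_r(\alpha):=\inf\ \max(E_0C,\,E_1C),$$
where the infimum is over $\alpha$-accurate policies confined to a fixed set of at most $r$ classes. Let $V(\alpha):=V_M(\alpha)$.

Whichever class is selected, the exploit phase in [1] is an $\alpha$-accurate one-class policy. Its cost is therefore at least $V_1(\alpha)$. The following routine converse is proved in Appendix C.

**Lemma II.1.** *Fix $\alpha$ and $r$. There is an algorithm for $N$ items that knows neither the confusion matrices nor the prior, mislabels each item with probability at most $\alpha$, and uses at most $r$ classes after an explore phase. For every platform and every nondegenerate prior, its expected cost is at most $NV_r(\alpha)+o(N)$.*

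### C. Standard tools

The log likelihood ratio $Z$ of a class $k$ prediction is $a_k$ if the prediction is 1, and $-b_k$ otherwise, where
$$a_k=\log\frac{c_k(1)}{1-c_k(0)},\qquad b_k=\log\frac{c_k(0)}{1-c_k(1)}.$$
Put $D_k(1)=E_1Z$ and $D_k(0)=-E_0Z$. Let $S_t$ be the sum of the first $t$ ratios.

*Change of measure.* We have $P_0(A)=E_1[e^{-S_\tau};A]$ for events $A$ determined by time $\tau$. Splitting on the output, every $\alpha$-accurate policy satisfies
$$P_1(S_\tau\le L-y)\le\alpha+e^{-y}.\tag{1}$$
We also use Ville's inequality: a nonnegative supermartingale started at 1 ever reaches $e^y$ with probability at most $e^{-y}$.

*Restarting.* A *trial* is a policy that may give up. Suppose that under each label a trial has expected cost at most $B$, is right with probability at least $s$, and is wrong with probability at most $s\alpha$. Repeating it until it answers is $\alpha$-accurate and costs at most $B/s$.

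*A potential.* Under the uniform prior, $m_t=\tanh(S_t/2)$ is the posterior mean of $Y=2\ell-1$, where $\ell$ is the true label. Let $\Phi(m)=m\log\frac{1+m}{1-m}$, so that $\Phi''\ge4$. Since $\Phi(m_t)$ is the posterior mean of $YS_t$, a class $k$ prediction bought at $m$ raises $\Phi$ in expectation by
$$\tfrac{1+m}{2}D_k(1)+\tfrac{1-m}{2}D_k(0).\tag{2}$$

## III. Symmetric Confusion Matrices

In this section, the platform is symmetric and we write $D_k=D_k(0)=D_k(1)$. Proofs are in Appendix A.

### A. Reduction to a Knapsack Problem

Give each class $k$ prediction the weight $D_k$, and define
$$\kappa(t):=\min\Big\{\sum_k p_kz_k:\ z\in\mathbb Z_{\ge0}^M,\ \sum_kD_kz_k\ge t\Big\}.$$
Let $\kappa_r(t)$ be the same minimum over vectors with at most $r$ nonzero entries.

**Lemma III.1.** *For every $\epsilon\in(0,1)$ there is a $K$, depending only on $\epsilon$, such that for every symmetric platform and every $\alpha$,*
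$$(1-\epsilon)\,\kappa(L-K)\le V(\alpha)\le(1+\epsilon)\,\kappa(L+K).$$

Applying the lemma to sub-platforms gives the same relation between $V_r$ and $\kappa_r$. The classical asymptotic cost is the linear relaxation of $\kappa$, which one class always solves. The benefit of several classes thus comes from integrality.

### B. Sparse Knapsack Solutions

**Lemma III.2.** *For all positive prices and weights, all $t$ and all $r\ge1$,*
$$\kappa_r(t)\le\frac{2^r}{2^r-1}\,\kappa(t).$$

### C. Performance Guarantee

**Theorem III.1.**

*(a) For every symmetric platform and every $\alpha$, we have $V_1(\alpha)\le2V(\alpha)$.*

*(b) For every $\epsilon>0$ there is an $A=A(\epsilon)$ such that, for every symmetric platform, every $\alpha$ and every $r$,*
$$V_r(\alpha)\le(1+\epsilon)\,\frac{2^r}{2^r-1}\,V(\alpha/A).$$

*(c) For every $r$ and $\epsilon>0$ there is an $\eta>0$ such that, for all small $\alpha$, some symmetric platform with $r+1$ classes has*
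$$V_r(\alpha)\ge(1-\epsilon)\,\frac{2^r}{2^r-1}\,V(\alpha^{1+\eta}).$$

The theorem has the following consequences.

- Since $V$ is nonincreasing, part (c) shows that the factors in (a) and (b) are tight.
- An algorithm with the structure of [1] can be made to pay at most twice the optimum as $N\to\infty$. No such algorithm guarantees a smaller factor.
- In the sense of (b), $\log_2(1/\epsilon)+O(1)$ classes are necessary and sufficient for a factor $1+\epsilon$, however large $M$ is.

## IV. Asymmetric Confusion Matrices

An asymmetric class may be good at confirming one label and poor at confirming the other. The requester then also pays to learn which specialist to ask. Proofs are in Appendix B.

### A. One or Two Worker Classes

Here, $o(1)$ terms vanish as $\alpha\downarrow0$, uniformly over platforms.

An *$i$-probe* of strength $g$ and cost $\sigma$ is a randomized procedure that uses one class and has expected cost $\sigma$ under either label. It *fires* with probability exactly $1/2$ under label $i$, and with probability at most $e^{-g}$ under the other label.

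**Lemma IV.1.** *For small $\alpha$, every platform has, for each $i$, an $i$-probe with*
$$\sqrt L\le g_i\le L,\qquad \sigma_i\le(1+o(1))\,\frac{g_i}{2L}\,V(\alpha).$$

Set $h_i=\lceil (L+1)/(g_i-\log(eL))\rceil$. Our two-class policy repeats the following trial.

**Algorithm 1: AlternateAndConfirm**

1. Toss a fair coin to decide which probe goes first.
2. Alternate the two probes until one fires, say the $i$-probe.
3. Repeat the $i$-probe until it has fired $h_i$ times in total, and output $i$.
4. Throughout, give up rather than use either $j$-probe more than $h_jL$ times.

**Theorem IV.1.** *With suprema over all platforms,*
$$\lim_{\alpha\downarrow0}\ \sup\frac{V_2(\alpha)}{V(\alpha)}=\frac{11}{4},$$
$$\Big(\tfrac27-o(1)\Big)\log_2\frac1\alpha\ \le\ \sup\frac{V_1(\alpha)}{V(\alpha)}\ \le\ \Big(\tfrac12+o(1)\Big)\log_2\frac1\alpha .$$

The constant arises as $2+3/4$. The first term is the rounding loss already seen in Section III. The second is the money spent on the wrong specialist.

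### B. Many Worker Classes

**Theorem IV.2.** *There are absolute constants $K,c>0$ with the following properties.*

*(a) If $\epsilon\in(0,1)$, $\alpha\le1/4$ and $r\ge K\epsilon^{-5}$, then $V_r(\alpha)\le(1+\epsilon)V(\alpha)$ on every platform.*

*(b) For every $r$ and all small $\alpha$, some platform has $V_r(\alpha)\ge(1+cr^{-4})\,V(\alpha^2)$.*

- By (a), a number of classes independent of $M$ and $\alpha$ is always nearly optimal.
- By (b), the exponential decay in Theorem III.1(b) fails without symmetry, even when the unrestricted policy must meet the threshold $\alpha^2$.

## V. Case Study

The worst-case factors are approached only for small $\alpha$, but the effect is visible at moderate values. Let $\alpha=10^{-4}$. Take symmetric experts with accuracy $0.999$ and price 1, and symmetric novices with accuracy $0.7$ and price $0.07$. We average over the uniform prior.

- *Experts alone.* Stopping after zero or one predictions leaves an error probability of at least $1/2$ or $10^{-3}$, respectively. Hence $E(2-\tau)^+\le0.1$, and the cost is at least $1.9$.
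- *Novices alone.* By (2) and Jensen's inequality, $E\tau\ge\Phi(1-2\alpha)/(0.4\log\frac73)>27.16$. The cost again exceeds $1.9$.
- *Both classes.* Ask one expert. Then ask novices until their votes favour the expert's answer by 3 or oppose it by 20, and follow them. At stopping, $|S_\tau|>\log 9999$, so the policy is $\alpha$-accurate. Its cost is at most $1+0.07\,(3/0.4+0.001\cdot20/0.4)<1.53$.

## VI. Concluding Remarks

The one-class design of [1] is safe up to a factor 2 for symmetric workers. For asymmetric workers a second class is needed for any constant factor, and the limiting factor is then $11/4$.

Three gaps remain. We do not know whether the constant $A$ in Theorem III.1(b) can be removed for $r\ge2$. The one-class constants in Theorem IV.1 do not match. Neither do the exponents in Theorem IV.2.

## Appendix A: Proofs for the Symmetric Case

Write $\lambda_k=a_k=b_k$ and $\beta_k=2c_k(1)-1=\tanh(\lambda_k/2)$, so that $D_k=\lambda_k\beta_k$.

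### A. Proof of Lemma III.1

Under $P_1$, a class $k$ prediction satisfies, for all real $\theta$,
$$Z\le D_k+1,\qquad \operatorname{Var}Z\le4,\qquad \log E_1e^{\theta Z}\le\theta(1+\theta)D_k.\tag{3}$$
Indeed, $\lambda_k-D_k=2\lambda_k/(e^{\lambda_k}+1)$ and $\operatorname{Var}Z=\lambda_k^2/\cosh^2(\lambda_k/2)$. Also, $E_1e^{\theta Z}=\cosh((\theta+\frac12)\lambda_k)/\cosh(\lambda_k/2)$. The third bound is the tangent inequality at $y=\lambda_k^2/4$ for the concave function $\log\cosh\sqrt y$.

Fix $\delta\in(0,1/4)$, and let $K\ge4/\delta$ be large in terms of $\delta$. Given a budget $B$, call a class *cheap* if $p_k\le\delta B$.

Consider a multiset of predictions costing at most $B$. Let $G$ be the total weight of its cheap members, and $G'$ that of the others. There are at most $1/\delta$ of the others. By adding copies of the cheap class with least $p_k/D_k$, we can raise $G$ to at least $(1+\gamma)G$ at an extra cost of at most $(\gamma+\delta)B$. We call this *padding by $\gamma$*.

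*Lower bound.* We may assume $L>K$. Put $B=\kappa(L-K)$ and run an $\alpha$-accurate policy under $P_1$. If $C<(1-2\delta)B$, then the purchased multiset, padded by $\delta$, costs less than $B$. By the definition of $B$,
$$(1+\delta)G+G'<L-K.$$

By (3), the process $\exp\big(\delta\sum_{\text{cheap}}(Z-(1+\delta)D_k)\big)$ is a supermartingale. So, except with probability $e^{-\delta K/4}$, the cheap ratios sum to at most $(1+\delta)G+K/4$. In that case,
$$S_\tau\le(1+\delta)G+K/4+G'+1/\delta\le L-K/2.$$
Now (1) gives
$$P_1\big(C<(1-2\delta)B\big)\le e^{-\delta K/4}+2e^{-K/2}\le\delta.$$
Hence $E_1C\ge(1-3\delta)B$.

*Upper bound.* Put $B=\kappa(L+K)$. Take an optimal multiset, with weights $G$ and $G'$, and pad it by $2\delta$. A trial buys the padded multiset, at cost at most $(1+3\delta)B$. It outputs 1 if $S\ge L$, outputs 0 if $S\le-L$, and otherwise gives up.

Work under $P_1$. Since $(1-\delta)(1+2\delta)\ge1$, the bound (3) with $\theta=-\delta$ shows that the cheap ratios sum to at least $G-K/2$, except with probability $e^{-\delta K/2}$. By Chebyshev's inequality, the others sum to at least $G'-K/2$, except with probability $16/(\delta K^2)$.

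So the trial is right with some probability $s\ge1-\delta$. By symmetry and change of measure, it is wrong with probability at most $s\alpha$. Restarting gives $V(\alpha)\le(1+3\delta)B/(1-\delta)$. Taking $\delta=\epsilon/6$ proves the lemma. ∎

### B. Proof of Lemma III.2

We may assume $t>0$. Scale the prices so that $\kappa(t)=1-2^{-r}$. We must find a vector of weight at least $t$ and cost at most 1, with at most $r$ nonzero entries.

Let $z$ have $n$ nonzero entries. Its *blocks* are the costs $q_i=p_iz_i$, indexed so that $q_1\ge\dots\ge q_n>0$. Its *excess* is $\Delta=\sum_iq_i-(1-2^{-r})$. We maintain weight at least $t$ and the invariant
$$\Delta\le\min(q_n,u),\qquad u:=2^{-n}.\tag{4}$$
An optimal vector has $\Delta=0$, and so satisfies (4).

Suppose $n>r$, so that $2u\le2^{-r}$. For $v\in\{0,\pm1\}^n$, let $z^\pm_i=(1\pm v_i)z_i$. The excess of $z^\pm$ is $\Delta\pm v\cdot q$.

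**Claim.** There is a $v$ with entries of both signs such that each of $z^+$ and $z^-$ has excess at most $2u$ and at most its own smallest block.

The claim proves the lemma. Since $z=(z^++z^-)/2$, one of the two vectors has weight at least $t$. It has fewer nonzero entries, it satisfies (4), and it costs at most $1-2^{-r}+2u\le1$. We repeat until at most $r$ entries remain.

To prove the claim, let $\mathbf e_i$ denote the unit vectors. There are three cases.

*Case 1: $q_{n-1}\le2u$.* Take $v=\mathbf e_{n-1}-\mathbf e_n$. The excess of $z^+$ is $\Delta+q_{n-1}-q_n\le q_{n-1}\le2u$, and its blocks are at least $q_{n-1}$. The excess of $z^-$ is at most $\Delta$, and its blocks are at least $q_n$.

*Case 2: $q_{n-1}>2u$ and $q_n\le u$.* By (4), the first $n-1$ blocks sum to at most $1-2^{-r}\le1-2u$. They have $1/(2u)$ subsets, so two subset sums differ by at most $2u$. This gives a nonzero $w\in\{0,\pm1\}^n$ with $w_n=0$ and $0\le w\cdot q\le2u$. It has both signs, since each of these blocks exceeds $2u$.

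Take $v=w-\mathbf e_n$. The excess of $z^+$ is $\Delta+w\cdot q-q_n\le2u$, and its blocks exceed $2u$. The excess of $z^-$ is at most $\Delta+q_n\le2q_n\le2u$, and its smallest block is $2q_n$.

*Case 3: $q_{n-1}>2u$ and $q_n>u$.* The $n$ blocks sum to at most $1-2^{-r}+u\le1-u$, and they have $1/u$ subsets. So some nonzero $v\in\{0,\pm1\}^n$ has $|v\cdot q|\le u$. Call such a vector *balanced*. A balanced vector has both signs, since every block exceeds $u$. It also makes both excesses at most $2u$.

If some balanced $v$ has $v_n\ne0$, use it. Block $n$ is then removed or doubled, so all blocks of $z^\pm$ exceed $2u$.

Otherwise, take a balanced $v$ with $v\cdot q\ge0$. The vector $v-\mathbf e_n$ is not balanced, and $q_n>u\ge v\cdot q$. Therefore $q_n-v\cdot q>u$. Both excesses are thus at most $u+v\cdot q<q_n$, while all blocks are at least $q_n$. ∎

### C. Proof of Theorem III.1

*Part (a).* Let $\mu=1-2\alpha$ and $\Lambda=\log\frac{1-\alpha}{\alpha}\ge2\mu$. Let $\Psi$ equal $\Phi$ on $[-\mu,\mu]$ and follow its tangents outside. Both $\Psi$ and $\Phi-\Psi$ are convex, and
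$$0\le\Psi\le\Psi(1)=\Lambda+\frac{2\mu}{1+\mu}\le2\Lambda.$$

Work under the uniform prior. By (2) and the convexity of $\Phi-\Psi$, a class $k$ prediction raises $\Psi$ in expectation by at most $\lambda_k\beta_k$. The prediction can also be simulated from an observation that reveals the label with probability $\beta_k$ and is otherwise blank. By Jensen's inequality, the increase is therefore also at most $2\Lambda\beta_k$.

An $\alpha$-accurate policy has $E|m_\tau|\ge\mu$, so $E\Psi(m_\tau)\ge\Psi(\mu)=\mu\Lambda$. It follows that
$$V(\alpha)\ge\min_k\frac{p_k\,\mu\Lambda}{\beta_k\min(\lambda_k,2\Lambda)}.\tag{5}$$

Let $k$ attain the minimum, and put $h=\lceil\Lambda/\lambda_k\rceil$. Draw $H\in\{h-1,h\}$ at random so that $E\tanh(H\lambda_k/2)=\mu$. Query class $k$ until one label leads by $H$, and output that label. (If $H=0$, toss a coin.)

The error probability is exactly $\alpha$ under each label. By Wald's identity, the cost is
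$$\frac{p_k}{\beta_k}E[H\tanh(H\lambda_k/2)]\le\frac{p_kh\mu}{\beta_k}.$$
Finally, $h\min(\lambda_k,2\Lambda)\le2\Lambda$. This is clear for $h=1$, and otherwise $h\lambda_k<\Lambda+\lambda_k<2\Lambda$. Comparing with (5) proves (a).

*Part (b).* Lemmas III.1 and III.2 give
$$V_r(\alpha)\le(1+\epsilon)\frac{2^r}{2^r-1}\kappa(L+K)\le\frac{1+\epsilon}{1-\epsilon}\cdot\frac{2^r}{2^r-1}V(\alpha e^{-2K}).$$
Rescaling $\epsilon$ proves (b).

*Part (c).* Let $Q\ge2^r$ be an integer. Put $x_k=Q^{r+1-k}$ for $1\le k\le r+1$, and $X=x_1+\dots+x_r$. Set $p_k=2^{-k}$ for $k\le r$, and $p_{r+1}=1/Q$. The all-ones vector has $x\cdot z=X+1$ and costs $1-2^{-r}+1/Q$.

Suppose that $z$ costs less than 1 and $x\cdot z>X$. Every $z_k$ is below $Q$, so the $z_k$ are the base-$Q$ digits of $x\cdot z$. Hence $z$ exceeds $(1,\dots,1,0)$ lexicographically. If the first difference were at an index $k\le r$, the cost would be at least $\sum_{j<k}2^{-j}+2\cdot2^{-k}=1$. So $z$ uses all $r+1$ classes.

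Choose the accuracies so that $D_k=x_kL/(X+\frac12)$, and let $\eta=1/(4X+4)$. For large $L$, the above gives
$$\kappa_r(L-K)\ge1,\qquad \kappa((1+\eta)L+K)\le1-2^{-r}+1/Q.$$
Apply Lemma III.1, with $Q$ large and $\epsilon$ rescaled. ∎

## Appendix B: Proofs for the Asymmetric Case

Since $E_1e^{-Z}=1$, we have
$$D_k(1)=E_1[e^{-Z}-1+Z],\qquad\text{and also}\qquad e^{-z}-1+z\ge\frac{z^2}{2+z^+}\quad(z\in\mathbb R).\tag{6}$$

The examples use a pair of *specialists* $B_0,B_1$ with parameters $(q,\xi)$. Class $B_i$ has $c(i)=q$ and $c(1-i)=1-\xi$. A prediction $i$ from $B_i$ is called a *hit*.

### A. Proof of Lemma IV.1

By symmetry, take $i=1$. Let $G_k=E_1\min(Z,L)$ for class $k$. We first show that every $\alpha$-accurate policy satisfies
$$E_1C\cdot\max_k\frac{G_k}{p_k}\ge L-4.\tag{7}$$

Let $I=\min_{t\le\tau}S_t\le0$. Ville's inequality for $e^{-S_t}$ gives $E_1I\ge-1$. Bound $(L-S_\tau)^+$ by $e^{L-S_\tau}$ when $\hat\ell=1$, and by $L-I$ otherwise. This gives
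$$E_1(L-S_\tau)^+\le e^L\alpha+L\alpha+1\le3.$$

Now sum $\min(Z,L)$ up to time $\tau$, or up to and including the first prediction with $Z>L$ if there is one. The sum equals $S_\tau$ in the first case and is at least $L+I$ in the second. Either way it is at least $\min(S_\tau,L)+I$, so its mean is at least $L-4$. Wald's identity yields (7).

Hence some class $k$ has $p_k\le V(\alpha)G_k/(L-4)$. We build the probe from this class.

Suppose $a_k\ge\sqrt L$. With probability $1/(2c_k(1))$, buy one prediction and fire if it is 1. This probe has strength $g=\min(a_k,L)$ and cost $p_k/(2c_k(1))$. The claim follows from $G_k\le c_k(1)g$.

Suppose instead that $a_k<\sqrt L$. Then $G_k=D_k(1)<\sqrt L$, and (6) gives $E_1Z^2\le(2+\sqrt L)G_k$. Put $n=\lceil L^{0.8}/G_k\rceil$ and $g=L^{0.8}-L^{0.7}$.

Under $P_1$, the sum of $n$ ratios has mean at least $L^{0.8}$ and variance $O(L^{1.3})$. It is therefore at least $g$ with probability $x=1-o(1)$. Under $P_0$, this probability is at most $e^{-g}$. With probability $1/(2x)$, buy $n$ predictions and fire if their sum is at least $g$. The cost is $np_k/(2x)$, and $nG_k=(1+o(1))g$. ∎

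### B. Proof of Theorem IV.1

Write $V=V(\alpha)$. Since $h_i\le(1+o(1))L/g_i+1$, Lemma IV.1 and the definition of $h_i$ give
$$\sigma_i\le(\tfrac12+o(1))V,\qquad 2h_i\sigma_i\le(2+o(1))V,\qquad (eLe^{-g_i})^{h_i}\le\alpha/e.\tag{8}$$

*Upper bound for two classes.* Run Algorithm 1 under label 1; label 0 is analogous. A wrong output needs $h_0$ firings in at most $h_0L$ uses of the 0-probe. This has probability at most $(eLe^{-g_0})^{h_0}\le\alpha/e$.

The 1-probe needs two uses per firing on average. So, in step 2, the 0-probe is used at most $3/2$ times on average, and it fires with probability at most $\frac32e^{-\sqrt L}$. Unless it fires, Markov's inequality shows that a cap is reached with probability $O(1/L)$. The trial is therefore right with probability $1-o(1)$.

Its expected cost is at most
$$2h_1\sigma_1+\tfrac32\sigma_0+\tfrac32e^{-\sqrt L}h_0L\sigma_0\le(\tfrac{11}4+o(1))V.$$
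Restarting proves the bound.

*Upper bound for one class.* Use the 1-probe $n=\lceil(L+h_1\log(3L))/\log2\rceil$ times, and output 1 exactly when it fires at least $h_1$ times. Since $h_1=O(\sqrt L)$, we have $n=(1+o(1))\log_2(1/\alpha)\le2L$.

Under label 1, the error probability is at most $(n+1)^{h_1}2^{-n}\le\alpha$. Under label 0, it is at most $(ne^{-g_1})^{h_1}\le\alpha$. The cost is $n\sigma_1$, and (8) applies.

*Lower bound for one class.* Take only the two specialists, at price 1, with $q=\frac12+\frac1L$ and $\xi=\alpha^2$. Alternate them from a random start, and output the first hit. This costs at most $7/2$ and errs with probability at most $\frac32\alpha^2\le\alpha$.

For $B_0$, every ratio is at most $\log\frac1{1-q}=\log2+o(1)$. By (7), $B_0$ alone costs at least $(1-o(1))\log_2(1/\alpha)$ under label 1. The same holds for $B_1$ under label 0.

*Lower bound for two classes.* Keep $q$ and the prices, but take $\xi=L\alpha$. Add a symmetric novice class with accuracy $2/3$ and price $L^{-1/2}$.

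Consider the following trial. Take the majority $i$ of $\lceil L^{1/4}\rceil$ novices. This costs $o(1)$, and for large $L$ it is wrong with probability at most $L^{-3}$. Then query $B_i$ at most $L$ times, and output $i$ at the first hit. The trial is wrong with probability at most $L^{-3}\cdot L\xi=\alpha/L$, and right with probability $1-o(1)$. Its cost is at most $1/q+o(1)$. Thus $V\le2+o(1)$.

Without $B_1$, (7) gives $E_1C\ge(L-4)/\sqrt L\to\infty$. The case without $B_0$ is symmetric. It remains to consider an $\alpha$-accurate policy that uses only $B_0$ and $B_1$.

Extend the policy beyond $\tau$ by alternating the two classes. Let $T_1<T_2$ be the times of the first two hits from the specialist of the true label. Fix an integer $T$. Under label 1, a hit from $B_1$ has ratio at most $L-\log L$, and every other ratio is at most 1. So $\tau<\min(T_2,2T)$ implies $S_\tau\le L-\log L+2T$. By (1), this has probability $o(1)$, and likewise under label 0. Under the uniform prior, therefore,
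$$E\tau\ge E\min(T_1,T)+E\min(T_2-T_1,T)-o(1).$$

The gap $T_2-T_1$ stochastically dominates a geometric variable with mean $1/q$. To bound $T_1$, condition on the policy's randomness. The queries made before any hit are then fixed. If $j$ of the first $t$ go to $B_1$, the probability of no hit by time $t$ is
$$\tfrac12\big(2^{-j}+2^{-(t-j)}\big)-o(1)\ge\tfrac12\big(2^{-\lfloor t/2\rfloor}+2^{-\lceil t/2\rceil}\big)-o(1).$$
The main terms on the right sum to $7/2$ over $t\ge0$. Letting $\alpha\downarrow0$ and then $T\to\infty$ gives $V_2(\alpha)\ge7/2+2-o(1)$. The ratio is therefore at least $11/4-o(1)$. ∎

### C. Proof of Theorem IV.2(a)

All implicit constants are absolute, and $\epsilon$ is small. Normalize $V(\alpha)=1$, and fix an $\alpha$-accurate policy of cost at most $1+\epsilon$. Call a class *cheap* if $p_k\le\epsilon^4$, and *expensive* otherwise.

**Step 1: $O(1/\epsilon)$ cheap classes suffice.** Let $X$ be a Brownian motion with variance rate 2 and drift $2\ell-1$. Then $X_t$ is the log likelihood ratio of its own path. A *class $k$ stretch* runs $X$ until it has moved by $a_k$ or $-b_k$.

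The exit side of a stretch is distributed as a class $k$ prediction, and its duration $T$ has $E_iT=D_k(i)$. Given the exit side, the likelihood ratio is constant, so the law of the path does not depend on the label. A requester can thus turn a prediction into a stretch using her own randomness. Concatenated stretches form a copy of $X$, from which she can read predictions of any class.

We need the bound
$$E_iT^2\le K_0D_k(i)^2\tag{9}$$
for an absolute $K_0$. Take $i=1$, and write $a=a_k$ and $b=b_k$. By (6) and $c_k(1)>1/2$, we have $D_k(1)\ge a^2/(4+2a)$.

If $a\ge1/2$, then $T$ is at most the passage time to $a$, whose second moment is $a^2+2a$. This gives (9).

If $a<1/2$, then $c_k(0)>1/2$ gives $e^{-b}>2-e^a$, and so $b\le3a$. By the identity in (6), the mean exit time from any point of $(-b,a)$ is $O(a^2)$. The Markov property then gives $E_1T^2=O(a^4)$, which again yields (9).

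Let $u_k=D_k(0)/p_k$, and let $k^\circ$ maximize $u_k$ among cheap classes. Group the cheap classes by the value of $\lceil u_k/(\epsilon u_{k^\circ})\rceil$. In group $j$, let $k_j$ maximize $D_k(1)/p_k$.

Give each group its own copy of $X$, extended on demand by independent stretches. Each stretch is bought at random from $k_j$ or $k^\circ$, so that a fraction $\epsilon$ of the expected spending goes to $k^\circ$. Let $\bar p$ and $\bar D(i)$ be the mean price and the mean duration of a stretch. For every $k$ in group $j$ and both $i$, the choice of groups gives
$$\frac{\bar D(i)}{\bar p}=(1-\epsilon)\frac{D_{k_j}(i)}{p_{k_j}}+\epsilon\frac{D_{k^\circ}(i)}{p_{k^\circ}}\ge(1-\epsilon)\frac{D_k(i)}{p_k}.\tag{10}$$

Run the fixed policy, reading each cheap prediction from the path of its group. By the strong Markov property, the law of the output is unchanged.

Fix a group and a label $i$, and let $D^*=\max(D_{k_j}(i),D_{k^\circ}(i))$. Let $U$ be the length of path that is read, and let $T_1,\dots,T_\nu$ be the durations of the stretches bought. Only the last stretch can be partly unread. So, for every $t>0$,
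$$\sum_{n\le\nu}T_n\le U+t+\frac1t\sum_{n\le\nu}T_n^2.$$
Take $t=K_0D^*/\epsilon$. Wald's identity, applied first to truncations of $\nu$, and (9) give
$$(1-\epsilon)\bar D(i)E_i\nu\le E_iU+K_0D^*/\epsilon.$$

Multiply by $\bar p/\bar D(i)$. By (10), the first term on the right becomes at most $1/(1-\epsilon)$ times the original spending on the group. Since $\bar D(i)/\bar p\ge\epsilon D^*/\epsilon^4$, the second becomes $O(\epsilon^2)$. There are $O(1/\epsilon)$ groups, so the new policy $\pi^*$ costs at most $1+O(\epsilon)$. Discard the cheap classes that it does not use.

**Step 2: $O(\epsilon^{-5})$ expensive classes suffice.** Describe a policy by the vector
$$y=\big(E_0C,\ E_1C,\ P_0(\hat\ell=1)/\alpha,\ P_1(\hat\ell=0)/\alpha\big),$$
and let $y^*$ be the vector of $\pi^*$. Fix positive weights $\omega=(\omega_0,\omega_1,\omega'_0,\omega'_1)$ summing to 1, and put $\eta=\epsilon^5$. Define
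$$R_i=\omega_iE_iC+\omega_i'P_i(\hat\ell\ne i)/\alpha+\eta\,E_i[\text{number of expensive purchases}].$$

A Markov decision problem with countably many states, finitely many actions and nonnegative costs has an optimal deterministic policy [12, Cor. 9.17.1]. Let $\pi$ be such a minimizer of $R_0+R_1$, viewed as a decision tree. Comparison with $\pi^*$ shows that its value is at most $\omega\cdot y^*+O(\epsilon)\le3$.

Every subtree of $\pi$ has $\min(R_0,R_1)\le3$. Otherwise, replacing that subtree by $\pi$ itself would improve $\pi$.

Consider the nodes at which $\pi$ makes an expensive purchase. For $i\in\{0,1\}$ and integers $0\le j\le3/\eta$, group those whose subtree has $R_i\in[j\eta,(j+1)\eta)$. From each nonempty group, choose a representative whose $R_{1-i}$ is within $\eta$ of the infimum over the group. Each such node then has a representative whose two risks exceed its own by at most $\eta$.

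Modify $\pi$ as follows: on reaching such a node, jump to its representative, make the purchase there, and continue from that point. The modified policy uses $O(\epsilon^{-5})$ classes.

Under label $i$, track the weighted cost and error penalty incurred so far, plus $R_i$ of the current subtree. A jump raises this sum by at most $\eta$. The purchase that follows lowers it by $\eta$ in expectation, because the surcharge is not actually paid. The sum is thus a nonnegative supermartingale. Hence the modified policy stops, and satisfies
$$\omega\cdot y\le\omega\cdot y^*+O(\epsilon).$$

Since $y\ge0$, the same conclusion holds for nonnegative $\omega$ by approximation. By the separating hyperplane theorem, some mixture of such policies has $y\le y^*+O(\epsilon)$ in every coordinate. By Carathéodory's theorem, five policies suffice for the mixture.

This mixture costs at most $1+O(\epsilon)$ and has errors at most $\alpha'=(1+O(\epsilon))\alpha\le0.3$. The majority of three runs has errors at most $3\alpha'^2\le0.9\alpha'$. Using the majority with probability $O(\epsilon)$ restores $\alpha$-accuracy at cost $1+O(\epsilon)$. Rescaling $\epsilon$ completes the proof. ∎

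### D. Proof of Theorem IV.2(b)

We construct many weak *screening* classes, each worth its price at only one posterior value. Their role is to decide which specialist to ask first. We work under the uniform prior.

Let $h=h_0r$, where $h_0\ge40$ is a large absolute integer. Put $\lambda=1/h$ and $\theta=\lambda^2/4$, and define
$$\psi(m)=\Phi(m)-\theta\sqrt{1-m^2}.$$

**Step 1: Prices.** The class with $a=s+t$ and $b=s-t$ has
$$c(1)=\frac{e^s-e^t}{2\sinh s},\qquad c(0)=\frac{e^s-e^{-t}}{2\sinh s}.$$
Both exceed $1/2$ when $|t|<\log\cosh s$. Direct calculation gives
$$U:=\frac{D(1)-D(0)}2=t-\frac{s\sinh t}{\sinh s},\qquad H:=1-\sum_z\sqrt{P_0(z)P_1(z)}=1-\frac{\cosh(t/2)}{\cosh(s/2)}.$$

One prediction multiplies $\sqrt{1-m^2}$ by $1-H$ in expectation. Write $m=\sin\phi$ with $|\phi|<\pi/2$, and put $\bar D=(D(0)+D(1))/2$. By (2), the expected gain in $\psi$ is
$$\bar D+U\sin\phi+\theta H\cos\phi=\bar D+R\cos(\phi-\phi^*),$$
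where $R=\sqrt{U^2+\theta^2H^2}$ and $\tan\phi^*=U/(\theta H)$.

Give the class the price $\bar D+R$, and call $m^*=\sin\phi^*$ its *home*. The *loss* of a purchase, meaning its price minus its gain, is
$$R\big(1-\cos(\phi-\phi^*)\big)\ge\tfrac12\theta H\,(m-m^*)^2.\tag{11}$$
It is zero at the home.

**Step 2: Classes.** We build points $0=x_0<x_1<\dots<x_h$, with $x_{-j}=-x_j$. For $|j|<h$, class $j$ will move $S$ from $x_j$ to $x_{j\pm1}$, and will have home $\tanh(x_j/2)$. The latter condition reads $U/(\theta H)=\sinh(x_j/2)$.

Class 0 has $a=b=\lambda$, so $x_1=\lambda$. For $j\ge1$, set $b=x_j-x_{j-1}$ and $a=b+2t$, with $t\in[0,\theta]$ to be chosen. Inductively, all steps lie in $[\lambda,3\lambda/2]$, and $x_j\le3/2$.

In this range, as $\lambda\to0$, we have $U=(1+o(1))ts^2/6$ and $H=(1+o(1))s^2/8$. As $t$ goes from 0 to $\theta$, the ratio $U/(\theta H)$ therefore goes from 0 to $4/3+o(1)>\sinh(3/4)$. So a suitable $t$ exists. For large $h_0$, we also have $t<\log\cosh s$ and $H\ge\lambda^2/10$. Class $-j$ is the mirror image of class $j$.

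**Step 3: Screening.** Let $\mu=\tanh(x_h/2)\in[0.46,0.64]$ and $\Gamma=2\psi'(\mu)$. Define
$$F(m)=\psi(m)-\psi(0)+\Gamma\,\frac{1-|m|}2,\qquad W=F(\mu).$$
Since $\psi''\ge4$, we have $F(m)\ge W+2(|m|-\mu)^2$.

A *screening rule* buys screening predictions and then guesses the label. Its *risk* is its expected cost plus $\Gamma$ times its error probability. By optional stopping,
$$\text{risk}\ge W+E[\text{total loss}]+2E(|m_\tau|-\mu)^2.\tag{12}$$
The rule that uses class $j$ at $x_j$ until it reaches $\pm x_h$ has risk exactly $W$. By symmetry, it has this risk under each label.

Now consider a rule that uses at most $r$ classes. Let $J$ be the set of points at distance at least $2\lambda$ from all their homes. The complement of $J$ has measure at most $4\lambda r\le0.1$. Define $f$ by $f(0)=f'(0)=0$ and $f''=\mathbf 1_J$. Then $f(m)\ge\frac12((|m|-0.1)^+)^2$.

Each prediction moves $m$ by at most $\lambda$. It therefore raises $f$ in expectation by at most $\lambda^2/2$, and by zero unless $m$ is at least $\lambda$ from all these homes. By (11), each purchase made that far from home loses at least $\lambda^6/80$. Hence
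$$E[\text{total loss}]\ge\frac{\lambda^4}{80}\,E\big((|m_\tau|-0.1)^+\big)^2.$$
Substitute this into (12), and distinguish $|m_\tau|\ge0.3$ from $|m_\tau|<0.3$. The risk is at least $W+\lambda^4/2000$.

**Step 4: The platform.** Add the two specialists at price $\Gamma$, with $q=1-1/L$ and $\xi=\alpha^3$. Let $\alpha\downarrow0$ with $r$ fixed.

Run the screening rule of risk $W$. Then alternate the specialists, starting with the one for the guessed label, and output the first hit. This policy errs with probability at most $2\alpha^3$. Therefore
$$V(\alpha^2)\le W+\Gamma+o(1).$$

Conversely, take an $\alpha$-accurate $r$-class policy. We may assume that its cost is at most $W+\Gamma+1$. By Markov's inequality, $\tau\le\sqrt L$ with probability $1-o(1)$. Without a hit from $B_1$, this forces $S_\tau\le\sqrt L\log L$. So, by (1), the policy buys from $B_1$ with probability $1-o(1)$ under label 1. The same holds for $B_0$ under label 0.

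View the purchases before the first specialist as a screening rule, which guesses that specialist's label (or guesses arbitrarily if none is asked). With probability $1-o(1)$, the policy pays for at least one specialist, and for at least two when the guess is wrong. By Step 3,
$$V_r(\alpha)\ge W+\Gamma+\lambda^4/2000-o(1).$$
Since $W+\Gamma$ is bounded by an absolute constant and $\lambda=1/(h_0r)$, the result follows. ∎

## Appendix C: Proof of Lemma II.1

We use a variant of the DirectionTest of [1]. At level $\delta$, it queries class 1 until, after $t$ predictions, one label leads by at least $\sqrt{2t\log(2t^2/\delta)}$. By Hoeffding's inequality, it errs with probability at most $\delta$. On a fixed platform, its expected cost is $O(\log(1/\delta))$. If $N\le4/\alpha$, apply it to every item at level $\alpha$.

Otherwise, label $\lceil\sqrt N\rceil$ items with this test at level $N^{-2}$. Buy one fresh prediction from every class on each of them. Treating the assigned labels as true, Hoeffding's inequality gives a box that contains all the $c_k(i)$ with probability at least $1-2/N$. This phase has expected cost $O(\sqrt N\log N)$.

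Call a policy *admissible* if it uses at most $r$ classes, buys at most $\log N$ predictions, and is $(\alpha-2/N)$-accurate throughout the box. Label the remaining items with an admissible policy whose largest expected cost, over the box and both labels, is within $1/N$ of the least possible. If there is none, use the test above at level $\alpha/2$. Each item is then mislabelled with probability at most $\alpha$.

Fix $\epsilon>0$, and take a nearly optimal $r$-class policy. Mix it, with small probability, with a more accurate policy on the same classes, and truncate the result. This gives a policy of bounded depth, with errors strictly below $\alpha$ and cost at most $V_r(\alpha)+\epsilon$. Its errors and costs are polynomials in the $c_k(i)$.

Under a nondegenerate prior, with probability $1-O(1/N)$, the box contains the truth and has diameter $o(1)$. On this event, the above policy is admissible for large $N$. The cost per remaining item is then at most $V_r(\alpha)+\epsilon+o(1)$. Off this event, the expected cost per item is $O(\log N)$. Since $\epsilon$ is arbitrary, the lemma follows. ∎
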